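# The Exact Worst-Case Revenue of the Re-Solving Heuristic in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic allocation control (PAC) re-solves a deterministic linear program (DLP) and samples offers from its solution. Its known guarantees are asymptotic. We determine the fraction of the DLP value that it earns in the worst case, at any problem size. We assume stationary Poisson arrivals, and that each offer involves at most $L$ resources and uses at most one unit of each. For every deterministic re-solving schedule we find the worst-case ratio in closed form. It is at least $1/(L+1)$, and each added re-solve strictly lowers it. When all capacities are at least $c$, we find the exact ratios for never re-solving and for re-solving at every arrival. As $c\to\infty$, the worst-case loss of the second policy is $\pi/2$ times that of the first. The same constant appears on individual degenerate networks with a unique DLP solution. There, to order $\sqrt k$ in the problem size $k$, periodic PAC falls short of the DLP by at most $\pi/2$ times as much as the optimal policy. Equality holds when the exhausted resources have positive prices in every optimal dual solution.

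*Key words:* revenue management; customer choice; reoptimization; worst-case analysis

---

## 1. Introduction.

A seller with fixed inventories of several resources must decide what to offer each arriving customer. A standard heuristic replaces future demand by its mean, solves the resulting DLP, samples offers from the solution, and repeats as inventory changes. Jasin and Kumar [5] call this heuristic PAC. They prove that, when the DLP has a unique nondegenerate solution, both their periodic and their mid-point schedules have bounded loss as demand and capacity are scaled by $k$.

They also ask whether re-solving can do harm, as it can in an example of Cooper [3]. Their Corollary 5.1 answers that no schedule loses more than $O(\sqrt k)$, the order attained without re-solving. The hidden constant depends on the network, so this says nothing about a given network with a few units of each resource. We ask the exact form of the question: *what fraction of the available revenue does PAC guarantee, and how does that fraction depend on the schedule?*

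Most later work concerns the order of the loss. Bumpensanti and Wang [1] show that frequent re-solving can lose $\Theta(\sqrt k)$ under degeneracy. Modified policies restore bounded loss under independent demand [1, 6, 16] and under multinomial logit choice [7]. The closest earlier result on a revenue *ratio* for re-solving is that of Ciocan and Farias [2]. They obtain a constant factor in a large-capacity regime, where demand rates are random but the noise of individual arrivals vanishes.

Ratios valid at all capacities are known for other algorithms. With at most $L$ resources per product, Ma et al. [10] guarantee $1/(L+1)$ by approximate dynamic programming, even for nonstationary arrivals. For stationary arrivals, $(1-e^{-L})/L$ is attainable [12] and can be exceeded [9]. We do not improve on those algorithms. Our subject is PAC itself, for which we know of no earlier constant-factor guarantee at small capacities.

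We assume stationary Poisson arrivals and 0–1 consumption, with at most $L$ resources per offer. There are three main results.

(i) For every deterministic schedule, the worst-case ratio of PAC is $\int_0^1e^{-LH(t)}dt$, where $H$ is an explicit function of the schedule. The benchmark may be the DLP or the optimal policy. The ratio falls from $(1-e^{-L})/L$ to $1/(L+1)$ as re-solves are added.

(ii) With capacities at least $c$, we find the exact ratio to the DLP when PAC re-solves at every arrival. It is at least $1-\sqrt{8\log(L+1)/c}$, whatever the size of the network. For $L=1$ it equals $1-Q(c)/(2c)$, where $Q$ is Ramanujan's function. For every fixed $L$, as $c\to\infty$, the worst-case loss is $\pi/2$ times that of never re-solving.

(iii) Suppose the DLP solution is unique and every exhausted resource has a positive price in every optimal dual solution. Then the $\sqrt k$ term of the gap between PAC and the DLP is the product of a network factor and a schedule factor. The network factor is the gap of the optimal policy. The schedule factor is $\pi/2$ for periodic PAC and about $1.488$ for mid-point PAC. This identifies the constant in the $\Theta(\sqrt k)$ loss of [1].

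The key idea is that, whichever basis the DLP chooses, it never plans to use more than the remaining inventory. Under constant re-solving, inventory therefore lasts at least as well as it would if each unit expired at an independent uniform time. A comparison lemma extends this statement to resources that are consumed jointly. We then scale down an earlier DLP solution to fit the surviving inventory, a device that also appears in [2]. Cheap fares that absorb all spare capacity make the comparison tight.

The paper is organized as follows. The model is in §2, numerical values are in §3, and §4 treats a single resource. The general results are in §5, with proofs in the appendices. In §6 we treat substitutable products, and §7 lists open questions.

## 2. The model and the policy.

**2.1. The setting.** The horizon is $[0,1]$. Resource $i=1,\dots,m$ has integer capacity $C_i\ge1$, and $C_i(t)$ is its inventory at time $t$. There are finitely many customer types. They arrive according to independent Poisson processes with constant rates $\lambda_q>0$.

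Each of finitely many offers $j$ belongs to one type $q(j)$. Presenting it consumes a random vector $A^j\in\{0,1\}^m$ and earns a revenue with mean $\bar r_j\ge0$. The outcome is independent of the past. Write $\bar A_{ij}=\mathbf E[A^j_i]$ and $S_j=\{i:\bar A_{ij}>0\}$. Offer $j$ may be presented only if every resource in $S_j$ is in stock. The optimal expected revenue is $V_{\rm opt}$.

This is the model of [5] with 0–1 consumption, and with stock checked only for the resources that the offer may use. *Independent demand* is the case of one offer per type with deterministic $A^j$.

**2.2. The DLP.** Let $P$ be the type–offer incidence matrix, and define
$$f(b)=\max\{\bar r'x:\ \bar Ax\le b,\ Px\le\lambda,\ x\ge0\}.$$
Then $V_{\rm DLP}=f(C)\ge V_{\rm opt}$ [5, Theorem 2.1]. Let $Y$ be the solution used at time $0$. After division by $1-t$, the DLP at time $t$ is this program with $b=C(t)/(1-t)$.

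**2.3. The PAC heuristic.** A schedule is a deterministic set $\Gamma=\{0=t_0<\dots<t_M<1\}$. Put $t_{M+1}=1$ and $s_l=1-t_l$. At time $t_l$, PAC computes an optimal solution $x^l$ for $b=C(t_l)/s_l$. Until $t_{l+1}$, it picks offer $j$ for a customer of type $q(j)$ with probability $x^l_j/\lambda_{q(j)}$, and presents it if stock permits.

*Static PAC* has $M=0$. *Continuous PAC* re-solves at every arrival. Ties may be broken by any measurable rule that depends only on the time and the history before the current arrival. We write $R$ for expected revenue.

**2.4. Performance measures.** An instance is of *class* $(c,L)$ if $C_i\ge c$ for all $i$ and $|S_j|\le L$ for all $j$. The worst-case ratio is
$$\alpha_\Gamma(c,L)=\inf\{R/V_{\rm DLP}:\ \text{instances of class }(c,L)\text{ with }V_{\rm DLP}>0\}.$$
We write $\alpha_0$ for static PAC and $\alpha_\infty$ for continuous PAC. Class $(1,L)$ places no restriction on capacities.

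In §5.3 we also use the asymptotic setting of [5], in which $C$ and $\lambda$ are multiplied by $k$. There, *periodic PAC* uses $t_l=l/k$, and *mid-point PAC* uses $t_l=1-2^{-l}$ for $l\le\lceil\log_2k\rceil$.

## 3. Numerical values.

The following tables evaluate the formulas of §§4–5.

*Table 1. The ratio $\alpha_\Gamma(1,L)$.*

| Schedule | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|
| Static | 0.632 | 0.432 | 0.317 |
| One re-solve at $t=1/2$ | 0.585 | 0.396 | 0.294 |
| Mid-point, $M\to\infty$ | 0.565 | 0.387 | 0.291 |
| Continuous | 0.500 | 0.333 | 0.250 |

*Table 2. The ratio for $L=1$.*

| $c$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Static | 0.632 | 0.729 | 0.825 | 0.875 | 0.960 |
| Continuous | 0.500 | 0.625 | 0.749 | 0.817 | 0.939 |

In both tables the order is the reverse of that in the simulations of [5], where re-solving helps. Re-solving buys bounded loss on nondegenerate instances at a definite cost in the worst case.

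## 4. Special case: A single resource.

Consider $c$ seats, a premium fare with demand rate $c$, and abundant demand for a nearly worthless discount fare. Continuous PAC always plans to sell out, so it sells at rate $C(t)/(1-t)$. With time $s$ remaining, its inventory is therefore a Binomial$(c,s)$ variable $B$.

When $B>cs$, the surplus goes to discount customers. When $B<cs$, premium customers are rationed. The fraction of premium demand served is thus
$$\int_0^1\mathbf E\min\{1,B/(cs)\}\,ds. \tag{1}$$
Theorem 5.2 shows that no instance of class $(c,1)$ is worse. It remains to evaluate (1).

**Theorem 4.1.** *Let $Q(c)=\sum_{n=1}^c c!/((c-n)!\,c^n)$. Then $\alpha_\infty(c,1)=1-Q(c)/(2c)$.*

*Proof.* By Theorem 5.2 and $\mathbf EB=cs$, we have $\alpha_\infty(c,1)=1-I/c$, where $I=\int_0^1\mathbf E(B-cs)^+ds/s$. Let $p_n(s)=\mathbf P(B=n)$. Then $(n-cs)p_n(s)/s=(1-s)p_n'(s)$. Integrating by parts,
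$$I=\sum_{n=1}^c\int_0^{n/c}(1-s)p_n'(s)\,ds=\sum_{n=1}^{c-1}\Big(1-\frac nc\Big)p_n\Big(\frac nc\Big)+\int_0^1\mathbf P(B>cs)\,ds .$$
By the symmetry $(n,s)\mapsto(c-n,1-s)$, the last sum is $\frac12\sum_{n=1}^{c-1}p_n(n/c)$ and the last integral is $\frac12$. Hence $2I=\sum_{n=1}^cp_n(n/c)$. Cauchy's identity [14, §1.5] states that
$$\sum_{n=0}^c\binom cn n^n(c-n)^{c-n}=\sum_{n=0}^c\frac{c!}{(c-n)!}\,c^{c-n}.$$
Dividing by $c^c$ and removing the terms $n=0$ gives $2I=Q(c)$. ∎

## 5. General results.

**5.1. The worst case of every schedule.** Let $s(u)=s_l$ for $u\in[t_l,t_{l+1})$. For continuous PAC, let $s(u)=1-u$. Define
$$H(t)=\int_0^t\frac{du}{s(u)}.$$

**Theorem 5.1.** *For every deterministic schedule, and for continuous PAC,*
$$\alpha_\Gamma(1,L)=\int_0^1e^{-LH(t)}\,dt .$$
*The infimum is unchanged if $V_{\rm DLP}$ is replaced by $V_{\rm opt}$. It is also unchanged if we allow only independent-demand instances whose DLP has a unique nondegenerate solution.*

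We have $t\le H(t)\le-\log(1-t)$. Adding a re-solving time strictly increases $H$ after that time. This gives the following.

**Corollary 5.1.** *Every deterministic schedule satisfies*
$$\frac1{L+1}\le\alpha_\Gamma(1,L)\le\frac{1-e^{-L}}L .$$
*Continuous PAC attains the lower bound and static PAC the upper. Adding a time to a finite schedule strictly decreases $\alpha_\Gamma(1,L)$.*

**5.2. The effect of capacity.** Let $B_1,\dots,B_L$ be independent Binomial$(c,s)$ variables, and let $G_1,\dots,G_L$ be independent Gamma$(c,1)$ variables. Let $\mu_L=\mathbf E\max\{0,Z_1,\dots,Z_L\}$, where the $Z_i$ are independent standard normal variables.

**Theorem 5.2.** *For all $c,L\ge1$,*
$$\alpha_\infty(c,L)=\int_0^1\mathbf E\min\Big\{1,\frac{B_1}{cs},\dots,\frac{B_L}{cs}\Big\}ds,\qquad \alpha_0(c,L)=\mathbf E\min\Big\{1,\frac{G_1}c,\dots,\frac{G_L}c\Big\}. \tag{2}$$
*Moreover, $1-\alpha_\infty(c,L)\le\sqrt{8\log(L+1)/c}$. For fixed $L$, as $c\to\infty$,*
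$$\sqrt c\,(1-\alpha_0)\to\mu_L,\qquad \sqrt c\,(1-\alpha_\infty)\to\frac\pi2\,\mu_L .$$

For $L=1$, the static value is the known correlation gap $1-c^ce^{-c}/c!$ [17]. For $L\ge2$, the instances that prove (2) tight use customer choice.

**5.3. The factor $\pi/2$ on a fixed network.** Fix an instance whose DLP has a unique solution $Y$, possibly degenerate. Let $D$ be the set of resource-price vectors in optimal dual solutions. Define
$$\kappa=\mathbf E\max_{p\in D}p'Z,\qquad Z\sim N(0,\Sigma),\qquad \Sigma=\sum_jY_j\,\mathbf E[A^j(A^j)'].$$
Then $\kappa\ge0$, and $\kappa=0$ if the prices are unique. Call resource $i$ *exhausted* if $(\bar AY)_i=C_i$. Let
$$\rho=\frac\pi2\ \text{ for periodic PAC},\qquad \rho=\sum_{l\ge1}\frac{\sqrt{2^{l+1}-2}}{2^{l+1}}\approx1.488\ \text{ for mid-point PAC}.$$

**Theorem 5.3.** *Suppose the DLP has a unique solution. As $k\to\infty$:*

(a) *$V^k_{\rm DLP}-V^k_{\rm opt}=\kappa\sqrt k+o(\sqrt k)$.*

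(b) *$V^k_{\rm DLP}-R^k\le\rho\,\kappa\sqrt k+o(\sqrt k)$.*

(c) *Equality holds in (b) if $p_i>0$ for every exhausted resource $i$ and every $p\in D$.*

Part (a) is included for completeness. Gaussian approximations of the optimal value appear in [13] for independent demand and, with bounded error, in [7] for multinomial logit choice. The new content is the factor $\rho$, which does not depend on the network.

If $\kappa>0$ and the condition in (c) holds, the loss relative to the optimal policy is asymptotically $0.571\kappa\sqrt k$ for periodic PAC and $0.488\kappa\sqrt k$ for mid-point PAC. On every such network, the schedule with $\log_2k$ re-solves eventually beats the one with $k$.

For example, take one resource with $C=1$ and two fares $r_1>r_2>0$, each with demand rate one. Then $D=[r_2,r_1]$ and $\kappa=(r_1-r_2)/\sqrt{2\pi}$. Static PAC sells only the first fare and falls short of the DLP by about $r_1\sqrt{k/2\pi}$. For large $k$, periodic re-solving therefore helps if $r_1/r_2<\pi/(\pi-2)\approx2.75$ and hurts if $r_1/r_2$ is larger. This agrees with the simulations in [1, §3.1], where it helps at ratio 2 and hurts at ratio 5.

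**5.4. Outline of the proofs.** Appendix A contains three lemmas. The first scales a DLP solution to fit reduced inventory. The second replaces the inventory process by independent death chains. The third shows that, between two re-solves, a resource with one unit is the most fragile. Appendix B combines them and gives matching instances.

Theorem 5.3, proved in Appendix C, uses the error-correction martingale of [5]. Under periodic PAC, its standard deviation at time $t$ is proportional to $\sqrt{t/(1-t)}$, and this function integrates to $\pi/2$.

## 6. Substitutable products.

A large assortment can involve many resources even if each product uses few. Under substitutability, only the size of a product matters.

Suppose product $\omega$ earns $r_\omega\ge0$ and uses one unit of each resource in a set $S_\omega$. Suppose the offers for each type are assortments, and every subset of an offer is an offer. Assume that each type's choice probabilities satisfy $\phi(\omega\mid O')\ge\phi(\omega\mid O)$ whenever $\omega\in O'\subseteq O$.

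In this section, PAC presents the sampled assortment and loses the sale if the chosen product is sold out. This convention is discussed in [5, §2.1]. Continuous PAC never loses a sale in this way.

**Theorem 6.1.** *In this setting, the lower bounds on $R/V_{\rm DLP}$ in Theorems 5.1 and 5.2 hold with $L=\max_\omega|S_\omega|$.*

*Proof.* We first show that any vector $w$ with $0\le w\le\phi(\cdot\mid O)$ is a mixture of the vectors $\phi(\cdot\mid O')$, $O'\subseteq O$. This is the sub-assortment idea of [4]. We use induction on $|O|$, the empty case being trivial.

If $w_\omega=0$ for some $\omega\in O$, then $w\le\phi(\cdot\mid O\setminus\{\omega\})$ and the induction applies. Otherwise let $\beta=\min_{\omega\in O} w_\omega/\phi(\omega\mid O)$. If $\beta=1$, we are done. If not, $w=\beta\phi(\cdot\mid O)+(1-\beta)w'$, where $0\le w'\le\phi(\cdot\mid O)$ and $w'$ vanishes at some product in $O$. The previous case applies to $w'$.

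Thus the sales rates $z_\omega$ of a DLP solution can be reduced product by product. Lemma A.1 therefore holds with $(r_\omega,z_\omega,S_\omega)$ in place of $(\bar r_j,x_j,S_j)$. Product $\omega$ sells at rate $z_\omega$ while $S_\omega$ is in stock, and no resource is used faster than planned. The lower-bound proofs in Appendix B use nothing else. ∎

This setting includes independent demand. Hence the ratio in Theorem 5.1 remains exact, and so do the ratios in Theorem 5.2 when $L=1$.

## 7. Future research.

Stationarity cannot simply be dropped. Take one resource with capacity $c$. Let a fare $\varepsilon$ arrive at rate $\Lambda$ before time $1/2$, and a fare $1$ arrive at rate one afterward. The re-solved DLP reserves half a unit. While stock remains, continuous PAC then sells the low fare at rate at least $\min\{\Lambda,1/(1-2t)\}$. As $\Lambda\to\infty$, it sells out before time $1/2$ with probability tending to one. Since $V_{\rm opt}\ge1-e^{-1/2}$, its worst-case ratio is zero for every $c$.

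For $c\ge2$, we have not determined:

(i) the exact ratio of finite schedules other than the static one;

(ii) the exact ratio to $V_{\rm opt}$;

(iii) the exact ratio under independent demand when $L\ge2$.

## Appendix A. Preliminaries.

If offer $j$ is presented with predictable intensity $x_j(t)$, then resource $i$ is consumed with intensity $(\bar Ax(t))_i$, and the expected revenue is $\mathbf E\int_0^1\bar r'x(t)\,dt$. An empty minimum equals one.

**Lemma A.1.** *Let $x$ be feasible for $b$, let $\theta\in[0,1]^m$, and suppose $b_i'\ge\theta_ib_i$ for all $i$. Then*
$$f(b')\ge\sum_j\bar r_jx_j\min_{i\in S_j}\theta_i .$$

*Proof.* The vector with entries $x_j\min_{i\in S_j}\theta_i$ is feasible for $b'$. ∎

**Lemma A.2.** *Condition on the history at time $t'$. Suppose that on $[t',t'']$ each resource $i\in S$ is consumed with intensity at most $\beta_i(t,C_i(t-))$, where $\beta_i$ is a bounded function with $\beta_i(t,0)=0$. Let $X_i$ be a pure-death chain with rates $\beta_i$, started from $C_i(t')$. Then, for nonnegative nondecreasing functions $g_i$,*
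$$\mathbf E\prod_{i\in S}g_i(C_i(t''))\ge\prod_{i\in S}\mathbf E\,g_i(X_i(t'')).$$

*Proof.* Let $u_i(t,n)=\mathbf E[g_i(X_i(t''))\mid X_i(t)=n]$. Independent copies of $X_i$ cannot cross without meeting, and they can be run together once they meet. So $u_i$ is nondecreasing in $n$. Put $d_i(t,n)=u_i(t,n)-u_i(t,n-1)\ge0$, with $d_i(t,0)=0$. The backward equation is $\partial_tu_i=\beta_id_i$.

Let $U(t)=\prod_{i\in S}u_i(t,C_i(t))$. Between sales, $U$ grows at rate $\sum_i\beta_id_i\prod_{i'\ne i}u_{i'}$. Consider a sale that consumes the resources $T\subseteq S$. Removing them one at a time shows that $U$ falls by at most $\sum_{i\in T}d_i\prod_{i'\ne i}u_{i'}$. By the intensity bound, the expected rate of decrease is at most the rate of growth. So $U$ is a bounded submartingale, and $\mathbf EU(t'')\ge U(t')$. ∎

**Lemma A.3.** *Let $n\ge1$ be an integer, let $0\le y<1$, and let $N$ be Poisson with mean $\mu=ny$. Then*
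$$g:=\min\Big\{1,\frac{(n-N)^+}{n(1-y)}\Big\}\quad\text{satisfies}\quad\mathbf Eg\ge e^{-y}.$$

*Proof.* Let $T_n(y)=\mathbf P(N\le n-1)$. This is the survival function of the mean of $n$ independent unit exponentials.

We first show that $T_{n+1}\ge T_n$ on $[0,1]$. The ratio of the corresponding densities is proportional to $ye^{-y}$, which increases on $[0,1]$. So the derivative of $T_{n+1}-T_n$ changes sign at most once, from positive to negative, and it suffices to check the endpoints. At $0$ the difference is zero. At $1$ it is $p(n)-\int_n^{n+1}p(z)\,dz$, where $p(z)=e^{-z}z^n/n!$. This is nonnegative because $p$ decreases on $[n,\infty)$ (cf. [15]).

The following three cases cover all $(n,y)$.

*Case 1: $y\ge1-1/n$.* Here $g=\mathbf 1\{N\le n-1\}$, so $\mathbf Eg=T_n(y)\ge T_1(y)=e^{-y}$.

*Case 2: $n\ge2$ and $y\le1/2$.* Let $p_*=\mathbf P(N=\lfloor\mu\rfloor)$. We have $1-g\le(N-\mu)^+/(n(1-y))$ and $\mathbf E(N-\mu)^+=\mu p_*$. Thus $1-\mathbf Eg\le yp_*/(1-y)$. Since $1-e^{-y}\ge y(1-y/2)$, it suffices to prove
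$$p_*\le(1-y)(1-y/2).$$
If $\mu\ge1$, then $p_*\le\max_{j\ge1}j^je^{-j}/j!=1/e<3/8$, which is enough. If $\mu<1$, then $p_*\le e^{-2y}$. The function $2y+\log((1-y)(1-y/2))$ is concave and is nonnegative at $0$ and $1/2$, which again gives the inequality.

*Case 3: $n\ge3$ and $y>1/2$.* Write $N=N_\mu$, where $N_z$ is a unit-rate Poisson process. Then
$$n(1-y)g=(n-N_\mu)^+-(\mu-N_\mu)^+,$$
$$\mathbf E(n-N_\mu)^+=\mathbf E(n-N_n)^++\int_\mu^n\mathbf P(N_z\le n-1)\,dz.$$
Since $(z-N_z)^+$ is a submartingale, $\mathbf E(n-N_n)^+\ge\mathbf E(\mu-N_\mu)^+$. Therefore
$$(1-y)\,\mathbf Eg\ge\int_y^1T_n(v)\,dv\ge\int_y^1T_3(v)\,dv .$$
It remains to show that $d(y)=\int_y^1T_3(v)\,dv-(1-y)e^{-y}$ is nonnegative on $[1/2,1]$. We have $d'(y)=-e^{-y}w(y)$, where $w(y)=e^{-2y}(1+3y+\frac92y^2)-2+y$. On $[0,1]$,
$$w'(y)=1-e^{-2y}(9y^2-3y-1)\ge1-5y^2e^{-2y}\ge1-5e^{-2}>0.$$
So the minimum of $d$ is at an endpoint. Finally, $d(1)=0$ and
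$$d(1/2)=\tfrac{19}8e^{-3/2}-\tfrac92e^{-3}-\tfrac12e^{-1/2}>0.002.\qquad∎$$

## Appendix B. Proofs of the worst-case results.

**B.1. Proof of Theorem 5.2.** Write $\gamma_\infty$ and $\gamma_0$ for the two right-hand sides in (2).

*Step 1: Lower bound for continuous PAC.* Put $s=1-t$. The current DLP solution gives zero weight to any offer involving an empty resource, so no offer is withheld. Hence
$$R=\int_0^1\mathbf Ef(C(t)/s)\,dt .$$
By Lemma A.1 with $\theta_i=\min\{1,C_i(t)/(sC_i)\}$,
$$f(C(t)/s)\ge\sum_j\bar r_jY_j\min_{i\in S_j}\theta_i .$$
At time $u$, resource $i$ is consumed with intensity at most $C_i(u-)/(1-u)$. The death chain with these rates has $X_i(t)\sim$ Binomial$(C_i,s)$. Apply Lemma A.2 to the indicators of $\{\theta_i>v\}$ and integrate over $v\in[0,1]$. With the $X_i$ independent, this gives
$$\mathbf E\min_{i\in S_j}\theta_i\ge\mathbf E\min\Big\{1,\min_{i\in S_j}\frac{X_i(t)}{sC_i}\Big\}.$$
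The average of $C_i$ Bernoulli trials is the conditional expectation, given their sum, of the average of the first $c$. The minimum is concave. By Jensen's inequality, replacing each $C_i$ by $c$ can only lower the right side. So can enlarging $S_j$ to $L$ elements. Integrating over $t$ gives $R\ge\gamma_\infty V_{\rm DLP}$.

*Step 2: Lower bound for static PAC.* Apply Lemma A.2 with rates $C_i\mathbf 1\{n\ge1\}$. All of $S_j$ is in stock at time $t$ with probability at least $\mathbf P(\min_{i\in S_j}G_i'/C_i>t)$, where the $G_i'$ are independent Gamma$(C_i,1)$ variables. Integrate over $t$ and use Jensen's inequality as in Step 1, now for averages of exponentials. This gives $R\ge\gamma_0V_{\rm DLP}$.

*Step 3: Tightness.* Take $L$ resources of capacity $c$. A premium type has rate $La$, where $0<a<c$. Its only offer earns $1$ and consumes one resource chosen uniformly at random. Each resource also has a discount type of rate $\Lambda>c$, whose offer consumes that resource and earns $\varepsilon\in(0,1)$.

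Whenever all $b_i\le\Lambda$, the unique DLP solution is
$$x_0=L\min\{a,b_1,\dots,b_L\},\qquad x_i=b_i-x_0/L .$$
Thus resource $i$ is consumed at rate exactly $b_i$, and each sale uses one resource. Also, $V_{\rm DLP}\ge La$, and discount revenue is at most $\varepsilon Lc$.

Under continuous PAC, $b_i\le\Lambda$ until time $1-c/\Lambda$. Up to that time the inventories are therefore independent Binomial$(c,s)$ variables. So
$$\frac R{V_{\rm DLP}}\le\int_0^1\mathbf E\min\Big\{1,\frac{B_1}{as},\dots,\frac{B_L}{as}\Big\}ds+\frac c\Lambda+\frac{\varepsilon c}a .$$
Under static PAC, premium sales stop at the first stock-out. Within the horizon, this time is distributed as $\min_iG_i/c$. So $R/V_{\rm DLP}\le\gamma_0+\varepsilon c/a$. Letting $\varepsilon\to0$, $\Lambda\to\infty$, and $a\to c$ proves (2).

*Step 4: Estimates.* We have
$$1-\alpha_\infty=\int_0^1\frac{\mathbf E\max_i(cs-B_i)^+}{cs}\,ds .$$
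For $v\ge0$, $\mathbf Ee^{v(cs-B_i)}\le e^{csv^2/2}$. By Jensen's inequality, the numerator is at most $v^{-1}\log(L+1)+csv/2$. Optimizing over $v$ gives $\sqrt{2cs\log(L+1)}$, and integrating gives the stated bound.

By the central limit theorem and bounded second moments, $\sqrt c$ times the integrand tends to $\mu_L\sqrt{(1-s)/s}$. It is bounded by $L\sqrt{(1-s)/s}$. Since $\int_0^1\sqrt{(1-s)/s}\,ds=\pi/2$, dominated convergence gives the limit for $\alpha_\infty$. Likewise, $\sqrt c\,(1-\alpha_0)=\mathbf E\max_i(c-G_i)^+/\sqrt c\to\mu_L$. ∎

**B.2. Proof of Theorem 5.1.**

*Step 1: Lower bound.* For continuous PAC, Theorem 5.2 gives $\alpha_\infty(1,L)=\int_0^1s^Lds=1/(L+1)$, as required.

Now fix a finite schedule, and let $F_l=f(C(t_l)/s_l)=\bar r'x^l$. Condition on the history at $t_l$, and write $n_i=C_i(t_l)$. For $t\in[t_l,t_{l+1}]$ with $t<1$, put
$$y=\frac{t-t_l}{s_l},\qquad\theta_i(t)=\min\Big\{1,\frac{C_i(t)}{n_i(1-y)}\Big\}.$$
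If $n_i=0$, put $\theta_i=0$. Such a resource belongs to no $S_j$ with $x^l_j>0$.

Resource $i$ is consumed with intensity at most $n_i/s_l$. Its comparison chain at time $t$ is therefore $(n_i-N)^+$, where $N$ is Poisson with mean $n_iy$. By Lemmas A.2 and A.3, whenever $x_j^l>0$,
$$\mathbf E\prod_{i\in S_j}\theta_i(t)\ge e^{-Ly}. \tag{3}$$
We use (3) twice.

First, the product vanishes if a resource in $S_j$ is empty, and it never exceeds one. So the conditional expected revenue rate at time $t$ is at least $F_le^{-Ly}$.

Second, $C_i(t)/(1-t)\ge\theta_i(t)\,n_i/s_l$, and a minimum of numbers in $[0,1]$ is at least their product. For $l<M$, Lemma A.1 at $t=t_{l+1}$ shows that the conditional expectation of $F_{l+1}$ is at least $F_le^{-L(t_{l+1}-t_l)/s_l}$.

By induction, $\mathbf EF_l\ge V_{\rm DLP}\,e^{-LH(t_l)}$. The expected revenue rate at any time $t$ is therefore at least $V_{\rm DLP}\,e^{-LH(t)}$. Integrating gives the lower bound, which also holds against $V_{\rm opt}\le V_{\rm DLP}$.

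*Step 2: Tightness.* Take $L$ resources of capacity one. A premium type of rate $a\in(0,1)$ pays $1$ and uses all of them. Each resource has a discount type of rate $\Lambda>1$ that pays $\varepsilon\in(0,1/L)$. This is an independent-demand instance. Its DLP has the unique nondegenerate solution $x_0=a$, $x_i=1-a$.

Let $t\le1-1/\Lambda$. While no unit has been sold, PAC uses $x_0=a$ and $x_i=1/s(t)-a$. The first sale thus has hazard rate at least $L/s(t)-La$, and it ends all premium sales. Hence
$$R\le ae^{La}\int_0^1e^{-LH(t)}dt+\frac a\Lambda+L\varepsilon .$$
Waiting for a premium customer gives $V_{\rm DLP}\ge V_{\rm opt}\ge1-e^{-a}$. Let $\varepsilon\to0$, $\Lambda\to\infty$, and then $a\to0$. ∎

## Appendix C. Proof of Theorem 5.3.

Throughout, $K$ denotes a constant independent of $k$. We use two standard facts.

- **Martingale central limit theorem** [8, Chapter 5]. Consider square-integrable martingales that start at zero and whose jumps are bounded by constants tending to zero. If their terminal predictable covariations converge in probability to a constant matrix, then their terminal values converge in law to the centered normal with that covariance.
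- **Lipschitz continuity of LP solutions** [11]. Fix the matrix and objective of a linear program. Any optimal solution for $b$ is within $K\|b-b'\|$ of some optimal solution for $b'$, provided both programs have optimal solutions.

*Step 1: Notation.* By duality, $f$ is a minimum of finitely many nondecreasing affine functions, one for each dual vertex. This formula extends $f$ to a nondecreasing Lipschitz function on $\mathbb R^m$. Let $h(z)=\max_{p\in D}p'z$. For small $z$, $f(C)-f(C-z)=h(z)$. By uniform integrability, if $\sqrt k\,W^k\Rightarrow\sigma Z$ with $\sigma\ge0$ and $k\,\mathbf E\|W^k\|^2$ is bounded, then
$$\sqrt k\,\mathbf E[f(C)-f(C-W^k)]\to\sigma\kappa. \tag{4}$$

Under any policy in the $k$th system, let $kx(t)$ be the vector of offer intensities. Then $Px(t)\le\lambda$ and
$$C^k(t)=kC-k\int_0^t\bar Ax(u)\,du-\Delta(t).$$
Here $\Delta$ is a martingale with bounded jumps and predictable covariation $k\int_0^t\sum_jx_j(u)\mathbf E[A^j(A^j)']\,du$.

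*Step 2: Upper bound on $V_{\rm opt}^k$.* Take policies within one of optimal, and let $X=\int_0^1x(u)\,du$. Since $C^k(1)\ge0$, we have $\bar AX\le C-\Delta(1)/k$. Therefore
$$\bar r'X\le f(C-\Delta(1)/k). \tag{5}$$
Now $\mathbf E\|\Delta(1)\|^2\le Kk$, and Theorem 5.2 gives $\mathbf E\bar r'X\to f(C)$. Together with (5), these imply $\bar r'X\to f(C)$ in probability.

The vectors $X$ lie in a compact set and are asymptotically feasible for the DLP. Uniqueness of $Y$ then gives $X\to Y$ in probability. Thus $\Delta(1)/\sqrt k\Rightarrow Z$. By (4) and (5),
$$V^k_{\rm opt}\le V^k_{\rm DLP}-\kappa\sqrt k+o(\sqrt k).$$

*Step 3: Regular schedules.* Let $l(t)$ be the index of the last solve at or before $t$, and put
$$\sigma_l^2=\sum_{n=1}^l\frac{t_n-t_{n-1}}{s_n^2}.$$
Call a sequence of schedules *regular* if the following hold for some $\eta>0$ and all large $k$:

- $s_{l+1}\ge\eta s_l$ for $l<M$, and $\eta/k\le s_M\le1/k$;
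- as $k\to\infty$, $\sigma_{l(t)}$ converges to a limit $\sigma(t)$ for almost every $t$.

For such schedules, $\sigma_l^2\le\eta^{-2}/s_l$. We prove (b) and (c) for all regular sequences, with $\rho=\int_0^1\sigma(t)\,dt$. Periodic PAC is regular, with $\sigma(t)^2=t/(1-t)$. Mid-point PAC is regular, with $\sigma_l^2=2^{l+1}-2$. These give the stated values of $\rho$.

Let $b_l=C^k(t_l)/(ks_l)$, and let $x^l$ be the solution of the program $f(b_l)$ that PAC uses. Define
$$W_l=\sum_{n=1}^l\frac{\Delta(t_n)-\Delta(t_{n-1})}{ks_n},\qquad\text{so that}\qquad\mathbf E\|W_l\|^2\le\frac K{ks_l}.$$
Inventory balance gives
$$b_l=C-W_l+\sum_{n=1}^l\frac1{s_n}\int_{t_{n-1}}^{t_n}\big(b_{n-1}-\bar Ax(u)\big)\,du\ \ge\ C-W_l. \tag{6}$$
If a resource is empty at $t_l$, then (6) forces $\|W_l\|\ge1$. This has probability at most $K/(ks_l)$. The expected revenue of offers withheld for lack of stock is therefore at most
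$$K\sum_{l<M}\frac{t_{l+1}-t_l}{s_{l+1}}+Kks_M=O(\log k).$$
Consequently,
$$V^k_{\rm DLP}-R^k=k\int_0^1\mathbf E[f(C)-f(b_{l(t)})]\,dt+O(\log k). \tag{7}$$

*Step 4: The solutions stay near $Y$.* Let $b^0(t)=(C-t\bar AY)/(1-t)$. The vector $Y$ is feasible for $b^0(t)$. If $x$ is also feasible for $b^0(t)$, then $tY+(1-t)x$ is feasible for $C$. Hence $Y$ is the unique optimal solution for $b^0(t)$, and
$$\|x^l-Y\|\le K\|b_l-b^0(t_l)\|.$$
Inventory balance also gives
$$s_l\big(b_l-b^0(t_l)\big)=-\int_0^{t_l}\bar A(x(u)-Y)\,du-\Delta(t_l)/k .$$

Fix $T<1$. Applying the stock-out bound of Step 3 at the first re-solve after $T$, we see that no stock-out occurs by time $T$ with probability $1-O(1/k)$. On that event, $x(u)=x^{l(u)}$ for almost every $u\le T$. The discrete Gronwall inequality then yields
$$\max_{t_l\le T}\|b_l-b^0(t_l)\|\le K_T\sup_u\|\Delta(u)\|/k .$$
Let $E_\delta$ be the event that no stock-out occurs by $T$ and that this maximum is at most $\delta$. By Doob's inequality, $\mathbf P(E_\delta)=1-O(1/k)$ for each fixed $\delta>0$.

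It follows that, for almost every $t<1$, the predictable covariation of $\sqrt k\,W_{l(t)}$ converges in probability to $\sigma(t)^2\Sigma$. Its jumps are $O(k^{-1/2})$. Therefore
$$\sqrt k\,W_{l(t)}\Rightarrow\sigma(t)Z. \tag{8}$$

*Step 5: Proof of (b).* By (6), the integrand in (7) is at most $\mathbf E[f(C)-f(C-W_{l(t)})]$. After multiplication by $\sqrt k$, this upper bound tends to $\sigma(t)\kappa$ by (4) and (8). Its absolute value is at most $K/\sqrt{1-t}$. Dominated convergence gives (b).

*Step 6: Proof of (a).* Fix $\tau\in(0,1)$. Re-solve first at $\tau$, and then at all later multiples of $1/k$. This sequence is regular. It has $\sigma=0$ before $\tau$, and $\sigma(t)^2\le\tau/(1-\tau)^2+1/(1-t)$ afterward. Hence $\rho\le\sqrt\tau+2\sqrt{1-\tau}$. Apply (b), let $\tau\to1$, and combine with Step 2.

*Step 7: Proof of (c).* The constraints that are slack under $Y$ are the same at $b^0(t)$ as at $C$. By complementary slackness, the two programs have the same optimal dual solutions. There are finitely many dual vertices, and the path $\{b^0(t):t\le T\}$ is compact. So for small $\delta$, on $E_\delta$, every dual vertex that is optimal for some $b_l$ with $t_l\le T$ is also optimal for $C$.

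By hypothesis, these vertices give positive prices to all exhausted resources. Each $x^l$ therefore uses those resources fully, and (6) holds with equality in their coordinates. All other resources have price zero throughout $D$. Thus, on $E_\delta$,
$$f(C)-f(b_l)=h(W_l)\qquad\text{for }t_l\le T.$$
The complement of $E_\delta$ has probability $O(1/k)$, and $f$ is bounded on $\mathbb R_+^m$. By (8) and the Cauchy–Schwarz inequality,
$$\sqrt k\,\mathbf E[f(C)-f(b_{l(t)})]\to\sigma(t)\kappa$$
for almost every $t\le T$, and the left side is uniformly bounded on $[0,T]$.

Choose $T$ at which $\sigma_{l(T)}$ converges. By the DLP bound, the expected revenue after $t_{l(T)}$ is at most $ks_{l(T)}\mathbf Ef(b_{l(T)})$. Hence
$$V^k_{\rm DLP}-R^k\ge k\int_0^1\mathbf E[f(C)-f(b_{l(\min\{t,T\})})]\,dt .$$
Dividing by $\sqrt k$ gives a lower limit of at least $\kappa\int_0^T\sigma(t)\,dt$. Letting $T\to1$ completes the proof. ∎
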